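# Faithful Embeddings of Quantified Multimodal Logics in Simple Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzmüller and Paulson embedded constant domain multimodal logic, with quantifiers over individuals and propositions, in simple type theory. Their embedding validates more formulas than the intended QKπ semantics. We guard the propositional quantifier and add finitely many closure axioms, plus one for each signature symbol. This gives embeddings that are sound and complete for consequence in QKπ⁻, QKπ and QKπ⁺, under both Henkin and standard semantics.

We then determine the exact scope of the original embedding. Over any set of axioms without predicate symbols or individual variables, it is faithful for QKπ, or for QKπ⁺, if and only if the axioms bound the number of alternatives of each modality in that semantics. For finitely many such axioms and modalities, the logic that it actually defines is axiomatizable by finitely many substitution schemes if and only if it contains such bounds.

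## 1 Motivation

A modal logic can be represented in a higher-order prover in two ways. A *deep* embedding defines its syntax and satisfaction relation. A *shallow* embedding turns its connectives into λ-terms, so that the prover works on modal formulas directly. In the second case the prover may use sets of worlds that the modal language cannot define, and faithfulness becomes a delicate matter.

Benzmüller and Paulson [4] gave a shallow embedding of multimodal logic with individual and propositional quantifiers. Following Fitting [9], they consider three semantics, QKπ⁻, QKπ and QKπ⁺. Their main theorem states that a formula is QKπ-valid exactly when its translation is Henkin-valid.

The completeness half is correct, but the soundness half is not: the propositional domain of a QKπ model need not be that of any Henkin model. Benzmüller [1] has recently pointed out that the theorem must be restricted to domains that come from Henkin models. He also gives a separating sentence in a higher-order modal language, and a condition on proofs that restores soundness. Benzmüller and Kirchner have verified faithful embeddings of first-order modal logic [2] and of monadic second-order logic [3]. The latter relativizes set quantifiers to an arbitrary family of sets, which corresponds to QKπ⁻.

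This paper obtains three results.

- **A faithful embedding** (Theorem 1). A guarded propositional quantifier with explicit closure axioms captures each of the three semantics. This holds for arbitrary sets of premises, and for Henkin and standard models simultaneously.
- **The exact scope of the original embedding** (Theorem 2). Over any set of purely propositional axioms, it is faithful for QKπ or QKπ⁺ precisely when the axioms bound the number of alternatives. In all other cases an explicit sentence, depending only on the modality, is a counterexample. It has one propositional quantifier and modal depth one. In particular, passing to QKπ⁺ does not repair the theorem, even for S5.
- **No finite repair on the modal side** (Theorem 3). Take finitely many modalities and purely propositional axioms. Unless the logic of the original embedding bounds the number of alternatives, finitely many substitution schemes cannot axiomatize it, and comprehension up to any fixed order is too weak to derive it.

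Related work on propositional quantifiers by Fine [8], Fritz [10], and Ding and Li [7] studies axiomatizability when all sets of worlds are propositions. There, too, bounds on the variety of accessible worlds lead to positive results. Our negative results concern a recursively enumerable logic, so they do not follow from the non-axiomatizability of that full semantics.

Section 2 fixes notation. Sections 3 and 4 define the guarded embedding and prove it faithful. Sections 5 and 6 treat the original embedding.

## 2 Preliminaries

### 2.1 Simple Type Theory

Simple type theory (STT) has base types $o$, $\iota$ and $\mu$ for truth values, individuals and worlds. We write $\pi$ for $\mu\to o$. As in [4], a *Henkin model* $H$ has nonempty domains $D_\alpha$, every term denotes in it, and the connectives, quantifiers and equality have their standard meaning. We assume neither choice, description nor infinity. The model is *standard* if all its function domains are full. Consequence over these two classes is written $\models^{\rm STT}$ and $\models^{\rm std}$. Henkin validity is recursively enumerable [13].

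A set or relation is *internal* if its characteristic function belongs to $H$. Everything definable by an STT formula with parameters is internal. An *internal map* is an internal functional relation. Coding the pair $(a,b)$ by $\lambda XY.\,X=a\wedge Y=b$, we can form products, disjoint unions and quotients of internal sets at higher types. We can also form the set $\wp(A)$ of internal subsets of $A$.

An internal set is *$H$-finite* if it belongs to every internal family that contains $\emptyset$ and is closed under adding an element. Induction on $H$-finite sets is therefore available for STT formulas with parameters. The usual inductive proofs give the following facts.

- Internal subsets, internal images, products, disjoint unions and power sets of $H$-finite sets are $H$-finite.
- Of any two $H$-finite sets, one injects internally into the other.
- No $H$-finite set injects internally into a proper subset.
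- An internal relation with $H$-finite domain includes an internal map with the same domain (*finite choice*).

An $H$-finite set may be infinite when viewed from outside $H$.

### 2.2 Quantified Multimodal Logic

Formulas are given by
$$s,t::=P\mid k(X_1,\dots,X_n)\mid\neg s\mid s\vee t\mid\forall X\,s\mid\forall P\,s\mid\Box_r s\qquad(r\in S),$$
where $S\ne\emptyset$. There are infinitely many variables of each kind. In Sections 5 and 6 there are also infinitely many predicate symbols $k$ of each arity. A formula is *pure* if it has no predicate symbols and no individual variables.

A *QKπ⁻ model* is a structure $Q=(W,(R_r)_{r\in S},D,\mathcal P,(I_w)_{w\in W})$. Individual quantifiers range over the nonempty set $D$. Propositional quantifiers range over the nonempty family $\mathcal P$ of subsets of $W$. The function $I_w$ interprets the predicate symbols at $w$. The *truth set* of a formula under an assignment is the set of worlds where it holds.

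The model is a *QKπ model* if all truth sets belong to $\mathcal P$, in which case $\mathcal P$ is a Boolean algebra. It is a *QKπ⁺ model* if, in addition, every world lies in an atom of $\mathcal P$. It is *full* if $\mathcal P$ contains all subsets of $W$.

A formula is *valid in* $Q$ if its universal closure holds at every world. For each of the three classes $\mathcal C$, we write $\Gamma\models^{\mathcal C}s$ if $s$ is valid in every $\mathcal C$ model in which all members of $\Gamma$ are valid.

## 3 Embedding Quantified Multimodal Logic with a Guard

**Definition 1 (Modal operators).** The operators of [4] are
$$\begin{aligned}
\boldsymbol\neg\,\phi&=\lambda W.\,\neg\phi W, &\phi\boldsymbol\vee\psi&=\lambda W.\,\phi W\vee\psi W,\\
\Box_r\phi&=\lambda W.\,\forall V.\,rWV\to\phi V, &\Pi^\iota\Phi&=\lambda W.\,\forall X_\iota.\,\Phi XW,\\
\Pi^\pi\Phi&=\lambda W.\,\forall P_\pi.\,\Phi PW.
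\end{aligned}$$
They translate each formula $s$ into a term $\dot s$ of type $\pi$. For a term $A$ of type $\pi\to o$, the *guarded translation* $s^A$ replaces $\Pi^\pi$ by
$$\Pi^A\Phi=\lambda W.\,\forall P_\pi.\,AP\to\Phi PW.$$
If $t$ is the universal closure of $s$, put $\lfloor s\rfloor=\forall W.\,\dot t\,W$ and $\lfloor s\rfloor^A=\forall W.\,t^AW$. We use the same notation for sets of formulas. The *Henkin logic* of a set $\Lambda$ of pure formulas is
$$\mathrm{HL}(\Lambda)=\{s:\lfloor\Lambda\rfloor\models^{\rm STT}\lfloor s\rfloor\}.$$

**Definition 2 (Modal models for a Henkin model).** Suppose that the closed term $A$ denotes a nonempty set in $H$. The model $Q^H_A$ has worlds $D_\mu$, individuals $D_\iota$, and that set as its propositional domain. The symbols $r$ and $k$ are interpreted as in $H$. We write $Q^H$ when the propositional domain is all of $D_\pi$.

**Lemma 1.** Under any assignment for $Q^H_A$, the term $s^A$ denotes the truth set of $s$ in $Q^H_A$. The same holds for $\dot s$ and $Q^H$. Moreover, $Q^H$ is a QKπ⁺ model.

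**Proof:** The first two claims follow by induction on $s$, since each operator spells out the corresponding truth condition. As every term denotes, all truth sets of $Q^H$ lie in $D_\pi$. So do the singletons $\lambda V.\,V=w$, and these are atoms. □

Consequently,
$$\Lambda\models^{\rm QK\pi}s\ \Longrightarrow\ \Lambda\models^{\rm QK\pi^+}s\ \Longrightarrow\ s\in\mathrm{HL}(\Lambda).\tag{1}$$
The full models are exactly the models $Q^H$ with $H$ standard.

**Example 1.** The atomicity principle of Fine [8],
$$\exists P\,\big(P\wedge\forall P'(P'\to\Box_r(P\to P'))\big),$$
belongs to $\mathrm{HL}(\emptyset)$: take $P$ to be the singleton of the current world. It fails on Cantor space with universal accessibility, empty predicates, and the clopen sets as propositions.

This is a QKπ model. Finitely many clopen parameters cut the space into finitely many cells, and the homeomorphisms preserving these cells act transitively on each of them. A truth set is invariant under these homeomorphisms, so it is a union of cells. Thus the soundness theorem of [4] fails as stated.

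To capture QKπ, we must say that the guard is closed under modal definitions without forcing closure under all STT definitions. We follow the idea of finite axiomatization by additional predicates, due to Kleene and to Craig and Vaught [6]. Worlds serve as the names of variables, which avoids a type of syntax and an axiom of infinity.

Let $a$ and $b$ have types $\mu\to\iota\to o$ and $\mu\to\pi$, and let $\kappa=(\mu\to\iota\to o)\to(\mu\to\pi)\to\pi$. Take new constants $\mathsf A$ of type $\pi\to o$ and $\mathsf F$ of type $\kappa\to o$. Define
$$\begin{aligned}
\mathrm{env}\,a\,b&=\forall U.\,(\exists!X.\,aUX)\wedge\mathsf A(bU),\\
a[U{:=}X]&=\lambda VY.\,(V=U\wedge Y=X)\vee(V\ne U\wedge aVY),\\
b[U{:=}P]&=\lambda VW.\,(V=U\wedge PW)\vee(V\ne U\wedge bVW).
\end{aligned}$$
A pair satisfying env is an *environment*. It stores one individual and one member of $\mathsf A$ at each world.

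**Definition 3 (Closure axioms).** Consider the universal closures of the following formulas.

- (A0) $\exists P.\,\mathsf AP$
- (A1) $\mathsf F(\lambda ab.\,bU)\wedge(\mathsf AP\to\mathsf F(\lambda ab.\,P))$
- (A2) $\mathsf Ff\wedge\mathsf Ff'\to\mathsf F(\lambda ab.\,\boldsymbol\neg(fab))\wedge\mathsf F(\lambda ab.\,fab\boldsymbol\vee f'ab)$
- (A3) $\mathsf Ff\to\mathsf F(\lambda ab.\,\Pi^\iota(\lambda X.\,f\,(a[U{:=}X])\,b))\wedge\mathsf F(\lambda ab.\,\Pi^{\mathsf A}(\lambda P.\,f\,a\,(b[U{:=}P])))$
- (A4) $\mathsf Ff\wedge\mathrm{env}\,a\,b\to\mathsf A(fab)$
- (A$_r$) $\mathsf Ff\to\mathsf F(\lambda ab.\,\Box_r(fab))$
- (A$_k$) $\mathsf A(kX_1\dots X_n)\wedge\mathsf F(\lambda abW.\,\exists Y_1\dots Y_n.\,\bigwedge_i aU_iY_i\wedge kY_1\dots Y_nW)$
- (A⁺) $\exists P.\,\mathsf AP\wedge PW\wedge\forall P'.\,(\mathsf AP'\wedge P'W\to\forall V.\,PV\to P'V)$

The set $\mathrm{Ax}^{\rm QK\pi^-}$ consists of (A0). The set $\mathrm{Ax}^{\rm QK\pi}$ consists of (A0)–(A4), with (A$_r$) and (A$_k$) for all symbols $r$ and $k$. Adding (A⁺) gives $\mathrm{Ax}^{\rm QK\pi^+}$.

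## 4 Soundness and Completeness of the Guarded Embedding

In this section the signature is arbitrary and $\mathcal C$ is any of the three classes.

**Lemma 2.** Every $\mathcal C$ model $Q$ equals $Q^H_{\mathsf A}$ for a standard model $H$ of $\mathrm{Ax}^{\mathcal C}$.

**Proof:** Take the standard model over $W$ and $D$. Interpret the symbols as in $Q$, and interpret $\mathsf A$ as $\mathcal P$. This settles QKπ⁻, so assume that $Q$ is a QKπ model.

Consider triples $(t,g,\nu)$, where $t$ is a formula, $g$ is an assignment, and $\nu$ is a partial map from the free variables of $t$ to $W$. An environment modifies $g$ by giving each $Z\in\operatorname{dom}\nu$ the value of the appropriate kind stored at $\nu(Z)$. The triple *represents* $f\in D_\kappa$ if, for every environment $(a,b)$, the set $fab$ is the truth set of $t$ under the modified assignment. Interpret $\mathsf F$ as the set of represented functions.

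Axiom (A4) and the first conjunct of (A$_k$) hold because truth sets lie in $\mathcal P$. Atomic formulas represent the functions in (A1) and (A$_k$). For (A2) and (A$_r$), rename the variables of the representing formulas apart and apply the connective.

For the first conjunct of (A3), let $(t,g,\nu)$ represent $f$. Replace all free individual variables that $\nu$ sends to $U$ by one fresh variable, and quantify that variable universally. Since updates of environments are environments, the resulting formula represents the required function. The second conjunct is treated in the same way, because the guard admits only updates by members of $\mathcal P$.

Finally, in a Boolean algebra of sets, a point lies in an atom exactly when there is a least member containing it. So (A⁺) holds if $Q$ is a QKπ⁺ model. □

**Lemma 3.** If $H$ is a Henkin model of $\mathrm{Ax}^{\mathcal C}$, then $Q^H_{\mathsf A}$ is a $\mathcal C$ model.

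**Proof:** The case QKπ⁻ is immediate, and (A⁺) supplies the atoms once closure is known. So it suffices to show that, under $\mathrm{Ax}^{\rm QK\pi}$, every truth set belongs to $\mathsf A$. By (A0) there is a constant environment in $H$.

Suppose first that $D_\mu$ is finite, as viewed from outside. Applying (A2), (A$_r$) and (A4) to the constant functions of (A1) shows that $\mathsf A$ is closed under complement, union and the boxes. By (A$_k$) it contains all atomic truth sets. Being finite, it is closed under intersections of nonempty families. The truth set of a universally quantified formula is an intersection of truth sets of its body, so induction on formulas finishes this case.

Now suppose that $D_\mu$ is infinite, and fix a formula $s$. Choose distinct worlds $u_Z$ for the finitely many variables $Z$ of $s$, free or bound. Read an environment as the assignment that gives $Z$ the value stored at $u_Z$.

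By induction, each subformula $t$ has a function $f_t\in\mathsf F$ whose value at every environment is the corresponding truth set of $t$. Atoms use (A1) and (A$_k$). Connectives use (A2) and (A$_r$). A quantifier on $Z$ uses (A3) with $U=u_Z$. Any assignment to the variables of $s$ is stored in an internal environment, obtained by finitely many updates. Axiom (A4) now puts the truth set of $s$ in $\mathsf A$. □

**Theorem 1 (Soundness and completeness).** For every set $\Gamma$ of formulas and every formula $s$, the following are equivalent:

1. $\Gamma\models^{\mathcal C}s$.
2. $\mathrm{Ax}^{\mathcal C}\cup\lfloor\Gamma\rfloor^{\mathsf A}\models^{\rm STT}\lfloor s\rfloor^{\mathsf A}$.
3. $\mathrm{Ax}^{\mathcal C}\cup\lfloor\Gamma\rfloor^{\mathsf A}\models^{\rm std}\lfloor s\rfloor^{\mathsf A}$.

**Proof:** Lemmas 1 and 3 give 1 ⇒ 2. Standard models are Henkin models, so 2 ⇒ 3. Lemmas 1 and 2 give 3 ⇒ 1. □

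The embedding therefore remains faithful if a prover adds choice, or any other principle true in all standard models. For a finite signature the axioms can be absorbed into the quantifier.

**Corollary 1.** Let the signature be finite. Let $C$ be the conjunction of $\mathrm{Ax}^{\mathcal C}$ with $\mathsf F$ existentially quantified, and put $A^*=\lambda P.\,C\to\mathsf AP$. Then
$$\Gamma\models^{\mathcal C}s\iff\lfloor\Gamma\rfloor^{A^*}\models^{\rm STT}\lfloor s\rfloor^{A^*},$$
and likewise for $\models^{\rm std}$.

**Proof:** If $C$ holds in $H$, then $A^*$ and $\mathsf A$ denote the same set, and Lemma 3 applies after interpreting $\mathsf F$ by a witness. Otherwise $A^*$ denotes $D_\pi$ and Lemma 1 applies. In both cases $Q^H_{A^*}$ is a $\mathcal C$ model. By Lemma 2, every $\mathcal C$ model arises in this way from a standard $H$. □

## 5 The Scope of the Original Embedding

Bounds on the number of alternatives are expressed by
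$$\mathrm{alt}_{r,n}=\neg\bigwedge_{i\le n}\Diamond_r\Big(P_i\wedge\bigwedge_{j\le n,\ j\ne i}\neg P_j\Big).$$

**Lemma 4.** Suppose that a QKπ model $Q$ validates some $\mathrm{alt}_{r,n}$ for each $r$. Then some full model validates exactly the same formulas.

**Proof:** Write $u\sim v$ if $u$ and $v$ lie in the same members of $\mathcal P$. Since $\mathcal P$ is a Boolean algebra, we have:

(∗) Every subset of a finite set of pairwise inequivalent worlds is the trace of a member of $\mathcal P$ on that set.

Hence each world has only finitely many $r$-successors up to $\sim$.

Equivalent worlds $w,w'$ have the same classes of $r$-successors. Otherwise, say, some successor $v$ of $w$ is equivalent to no successor of $w'$. By (∗), some $p\in\mathcal P$ contains $v$ and no successor of $w'$. Then $\Diamond_rp$ separates $w$ from $w'$. Equivalent worlds also agree on all predicates, because atomic truth sets lie in $\mathcal P$. Thus $Q/{\sim}$ is well defined, and by induction on formulas the quotient map preserves truth.

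Now enlarge the propositional domain of $Q/{\sim}$ to the full power set. We show by induction that truth is unchanged for assignments into the old domain. Only the case $\forall P\,t$ needs an argument. In the full model, the truth of $t$ at a world depends only on the trace of $P$ on the worlds reachable within the modal depth of $t$, along relations occurring in $t$. This set of worlds is finite. By (∗), each possible trace is already realized in the old domain. □

For the converse we need a test sentence. Let $\preceq$ be a binary predicate symbol, and let Ord say that it is a total preorder. Its equivalence classes are called *levels*. We abbreviate
$$\begin{aligned}
X\approx Y&=X\preceq Y\wedge Y\preceq X,\\
\mathrm{zero}(X)&=\forall Y\,X\preceq Y,\qquad\mathrm{top}(X)=\forall Y\,Y\preceq X,\\
\mathrm{succ}(X,Y)&=\neg Y\preceq X\wedge\forall Z\,(Z\preceq X\vee Y\preceq Z),\\
\mathrm{Ind}(t)&=\big(\forall X(\mathrm{zero}(X)\to t(X))\wedge\forall XY(\mathrm{succ}(X,Y)\wedge t(X)\to t(Y))\big)\to\forall X\,t(X).
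\end{aligned}$$
With a unary symbol $e$, let $\mathrm{Num}_r$ be
$$\mathrm{Ord}\wedge\forall X\,\Diamond_re(X)\wedge\forall XY\big(\Diamond_r(e(X)\wedge e(Y))\to X\approx Y\big)\wedge\forall P\,\mathrm{Ind}\big(\Diamond_r(e(X)\wedge P)\big).$$
Call an internal total preorder *inductive* if every internal union of levels that contains all zeros and is closed under succ is the whole domain.

**Lemma 5.** If $\mathrm{Num}_r$ holds at a world of $Q^H$, then the preorder at that world is inductive. In an inductive preorder, the set of levels below any element is $H$-finite.

**Proof:** Given an internal union of levels $Z$, put $P=\lambda V.\,\exists X.\,ZX\wedge eXV$. By the second and third conjuncts, $\Diamond_r(e(x)\wedge P)$ holds exactly for $x\in Z$. The last conjunct then gives induction for $Z$. The second claim follows by this induction, since each successor step adds one level. □

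**Definition 4 (Test sentence).** Let $E$ and lab be further binary symbols. The sentence $G_r$ is the negation of the conjunction of $\mathrm{Num}_r$ with the universal closures of:

- (T1) $\exists X\,\mathrm{top}(X)$
- (T2) $\mathrm{succ}(X,Y)\to\exists Y'(Y'\approx Y\wedge E(X,Y'))$
- (T3) $X\approx X'\wedge E(X,Y)\wedge E(X',Y')\wedge E(Y,Y')\to E(X,X')$
- (T4) $\exists X(\mathrm{zero}(X)\wedge\mathrm{lab}(X,Z))$
- (T5) $\mathrm{top}(X)\to\exists Z(\mathrm{lab}(X,Z)\wedge\neg\mathrm{zero}(Z))$
- (T6) $X\approx X'\wedge\mathrm{lab}(X,Z)\wedge\mathrm{lab}(X',Z')\to(E(X,X')\leftrightarrow Z\approx Z')$

Informally, the set of levels injects into the bottom level, each level injects into the next, and the top level injects into the set of nonzero levels. Type theory can compose these injections and reach a contradiction. The modal language cannot.

**Lemma 6.** $G_r\in\mathrm{HL}(\emptyset)$.

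**Proof:** Suppose that $G_r$ fails at a world of $Q^H$. By Lemma 5 and (T1), the set $L$ of levels is $H$-finite. Call a level *wide* if there is an internal map $f$ from $L$ into it such that $\neg E(f(a),f(b))$ whenever $a\ne b$.

The bottom level exists and is wide, by (T4), (T6) and finite choice. Suppose that $f$ witnesses that a level is wide and that this level has a successor. By (T2) and finite choice there is an internal map $f'$ into the next level with $E(f(a),f'(a))$ for all $a$. By (T3), $f'$ witnesses that the next level is wide. Wideness is expressible in STT, so by induction the top level is wide, say by $f$.

Using (T5) and finite choice, pick for each $a\in L$ a nonzero level $j(a)$ containing a label of $f(a)$. By (T6), $j$ is injective. It maps the $H$-finite set $L$ into a proper subset, which is impossible. □

**Lemma 7.** Let $\mathcal C$ be QKπ or QKπ⁺, and let $\Lambda$ be any set of pure formulas. If $\Lambda\not\models^{\mathcal C}\mathrm{alt}_{r,n}$ for every $n$, then $\Lambda\not\models^{\mathcal C}G_r$.

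**Proof:** *Step 1: a model with infinitely many levels.* For each $n$ there is a $\mathcal C$ model of $\Lambda$ with a world $w$ and disjoint propositions $p_0,\dots,p_n$, each containing an $r$-successor of $w$. Replace its individuals by $\{0,\dots,n\}$. Interpret $\preceq$ everywhere as the usual order, give $e(i)$ the truth set $p_i$, and leave all other predicates empty.

Individual quantifiers now amount to finite conjunctions. Every truth set is therefore that of a pure formula with parameters, and we still have a $\mathcal C$ model of $\Lambda$. The sentence $\mathrm{Num}_r$ holds at $w$.

Regard these models as first-order structures with sorts for worlds, individuals and propositions, and take a nonprincipal ultraproduct. Extensionality of propositions, closure under truth sets, the atom condition and validity of $\Lambda$ are all expressed by first-order sentences. By Łoś's theorem we obtain a $\mathcal C$ model $Q$ of $\Lambda$ in which $\mathrm{Num}_r$ holds at a world $w$. Its individuals form an infinite discrete linear order $N$, the same at all worlds, with endpoints $0$ and $\infty$.

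For each natural number $\delta$, being within distance $\delta$ is first-order definable in this order. No element is at finite distance from both endpoints.

*Step 2: the countermodel.* Choose any bijection $h:N\to N\setminus\{0\}$. Let $Q^*$ have the worlds, relations and propositions of $Q$, and the individuals $N\times N$. For $x=(i,t)$, call $\ell(x)=i$ its level and $t$ its *thread*. Write $E_\delta(x,y)$ if $x$ and $y$ have the same thread and their levels are within distance $\delta$.

Interpret $\preceq$ and $e$ by pulling them back along $\ell$. At all worlds, interpret $E$ as $E_1$ and put
$$\mathrm{lab}((i,t),y)\iff(i=0\text{ and }\ell(y)=t)\ \text{ or }\ (i=\infty\text{ and }\ell(y)=h(t)).$$
All other predicates are empty.

The pure formulas $\Lambda$ remain valid. The sentence $\mathrm{Num}_r$ remains true at $w$, because $\ell$ is onto and the language has no equality. Conditions (T1)–(T6) hold by construction. So $G_r$ fails at $w$, and it remains to show that all truth sets of $Q^*$ lie in $\mathcal P$.

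*Step 3: descriptions of tuples.* Define
$$c_\delta(i,t)=\begin{cases}t&\text{if $i$ is within $\delta$ of }0,\\ h(t)&\text{if $i$ is within $\delta$ of }\infty,\\ 0&\text{otherwise.}\end{cases}$$
The *$\delta$-description* of $\bar x=(x_1,\dots,x_n)$ consists of its *pattern* $\{(j,j'):E_\delta(x_j,x_{j'})\}$ and its *coordinates* $(\ell(\bar x),c_\delta(\bar x))\in N^{2n}$. For each $n$ there are finitely many patterns.

We claim that the possible $\delta$-descriptions of extensions $\bar xy$ are first-order definable in the order $N$ from the $2\delta$-coordinates of $\bar x$. The defining formula depends only on $\delta$, the $2\delta$-pattern of $\bar x$, and the proposed $\delta$-pattern of $\bar xy$.

The $\delta$-description of $\bar x$ itself is obtained by checking distances. Let $i$ be the proposed level of $y$, and let $J=\{j:\ell(x_j)\text{ is within }\delta\text{ of }i\}$. There are exactly the following possibilities.

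- The element $y$ is on the thread of some $x_j$ with $j\in J$. Then $E_\delta(y,x_{j'})$ holds exactly when $j'\in J$ and $E_{2\delta}(x_j,x_{j'})$. Also $c_\delta(y)=c_{2\delta}(x_j)$ if $i$ is within $\delta$ of an endpoint, and $c_\delta(y)=0$ otherwise.
- The element $y$ is on none of these threads, which is always possible since $N$ is infinite. Then $y$ is $E_\delta$-related to no $x_{j'}$. If $i$ is within $\delta$ of $0$, the possible values of $c_\delta(y)$ are all elements of $N$ other than the $c_{2\delta}(x_j)$ with $j\in J$. If $i$ is within $\delta$ of $\infty$, the same holds with $N\setminus\{0\}$ in place of $N$. Otherwise $c_\delta(y)=0$.

These conditions are first-order, which proves the claim.

*Step 4: closure.* Let $s$ have its free individual variables among $X_1,\dots,X_n$. Let $\delta=2^q$, where $q$ is at least the nesting depth of individual quantifiers in $s$. We construct for each pattern $\rho$ a formula $s_\rho$ with the following property. For all values of the propositional variables and all $\bar x$ with $\delta$-pattern $\rho$, the truth set of $s$ at $\bar x$ in $Q^*$ equals the truth set of $s_\rho$ in $Q$ at the $\delta$-coordinates of $\bar x$.

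The construction is by induction on $s$, for all admissible $q$ at once. Atoms can be read from the description, using $e$ and the order of $N$. Negation, disjunction, boxes and propositional quantifiers commute with $s\mapsto s_\rho$, because descriptions depend on neither worlds nor propositions. For $s=\forall Y\,t$, apply the induction hypothesis to $t$ with $\delta/2$. Let $s_\rho$ say that, for each pattern $\rho'$, the formula $t_{\rho'}$ holds at the coordinates of every extension with pattern $\rho'$. By Step 3 this is a formula of the modal language.

Thus every truth set of $Q^*$ is a truth set of $Q$ and belongs to $\mathcal P$. The atom condition concerns only $W$ and $\mathcal P$, so $Q^*$ is a $\mathcal C$ model. □

**Theorem 2 (Exact scope).** Let $\mathcal C$ be QKπ or QKπ⁺, and let $\Lambda$ be any set of pure formulas. The following are equivalent:

1. For every formula $s$, we have $\Lambda\models^{\mathcal C}s$ if and only if $\lfloor\Lambda\rfloor\models^{\rm STT}\lfloor s\rfloor$.
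2. $\Lambda\models^{\mathcal C}G_r$ for every $r\in S$.
3. For every $r\in S$ there is an $n$ with $\Lambda\models^{\mathcal C}\mathrm{alt}_{r,n}$.

**Proof:** Lemma 6 gives 1 ⇒ 2, and Lemma 7 gives 2 ⇒ 3. Assume 3. One direction of 1 is (1). For the other, Lemma 4 turns a $\mathcal C$ model of $\Lambda$ refuting $s$ into a full one. The standard model over it satisfies $\lfloor\Lambda\rfloor$ and refutes $\lfloor s\rfloor$. □

**Corollary 2.** Over each of K, T, K4, S4, S4.3, S5 and GL, the original embedding is unsound for both QKπ and QKπ⁺, with the same counterexample $G_r$.

**Proof:** Each of these logics has Kripke frames in which a world has arbitrarily many successors. Apply Lemmas 6 and 7. □

The sentence $G_r$ is equivalent to one of the form $\exists P\,t$, where $t$ has no propositional quantifier. Over K, this existential quantifier cannot be avoided.

**Proposition 1.** Suppose that every $\forall P$ in $s$ lies under an even number of negations. Then $\models^{\mathcal C}s$ if and only if $s\in\mathrm{HL}(\emptyset)$, for each of the three classes $\mathcal C$.

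**Proof:** A simultaneous induction on formulas shows that shrinking the propositional domain preserves truth when all $\forall P$ occur positively, and preserves falsity when all occur negatively. If $s\in\mathrm{HL}(\emptyset)$, then $s$ is valid in all full models, and hence in all QKπ⁻ models. The converse follows from (1). □

In particular, the corollaries of [4] for first-order and for unquantified multimodal logic are correct, as is also noted in [1].

## 6 The Logic of the Original Embedding

One might keep the original embedding and strengthen the modal logic to match it. For a set $B$ of formulas, let $\mathrm{Inst}(B)$ be the set of its *substitution instances*. These arise by substituting formulas for predicate symbols, with parameters allowed and capture avoided. We ask whether $\mathrm{HL}(\Lambda)$ can be the set of QKπ consequences of $\mathrm{Inst}(B)$ for a finite $B$.

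The argument combines Tarski's truth definition with Gödel's diagonalization, in the manner of the reflection arguments of Kreisel and Lévy [14]. It has to work without an axiom of infinity and within the modal language.

**Definition 5 (Bounded order).** The types $\iota$ and $\mu$ are *relational* of order $0$. If $\alpha_1,\dots,\alpha_n$ are relational, with $n\ge1$, then so is $\alpha_1\to\dots\to\alpha_n\to o$. Its order is one more than the largest order of the $\alpha_i$.

For $m\ge1$, the many-sorted first-order theory $T_m$ has a sort for each relational type of order at most $m$. Its atoms are equations, applications $ZY_1\dots Y_n$, and atoms $rVW$ and $k\bar XW$. Its axioms are extensionality and all instances of comprehension,
$$\exists Z\,\forall\bar Y\,(Z\bar Y\leftrightarrow\varphi),$$
where the variables $\bar Y$ are distinct and $Z$ is not free in $\varphi$. Its models are called *$m$-models*.

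Every Henkin model restricts to an $m$-model. After β-normalization, $\lfloor s\rfloor$ is a sentence in the language of $T_1$. By extensionality and comprehension, an $m$-model determines a QKπ⁺ model, in which $s$ is valid exactly when $\lfloor s\rfloor$ is true. Whenever we arithmetize $T_m$, we restrict it to the finitely many signature symbols in use. The remaining symbols can then be interpreted as empty.

Let EA be elementary arithmetic. It has the basic axioms for $0$, successor, $+$, $\times$, $2^x$ and $\le$, together with induction for bounded formulas. We use the usual arithmetization of syntax in EA [12], and write $\mathrm{Pr}_m$ for provability from $T_m$ in a Hilbert calculus.

A *Diophantine* formula has the form $\exists\bar y\ p=q$, where the terms $p,q$ do not use exponentiation. By a theorem of Gaifman and Dimitracopoulos [11], every $\Sigma_1$ formula is equivalent in EA to a Diophantine formula.

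For a Henkin model $H$, let $\mathbb N_H$ consist of the $H$-finite sets of all types, modulo internal bijections. Define the arithmetical operations by adding a point, disjoint union, product and power set. Define the order by internal injections. The following fact is folklore.

**Lemma 8.** $\mathbb N_H$ is a model of EA. Each segment $[0,z]$ can be identified with an internal set on which all relations defined by bounded formulas are internal, and along which induction holds for internal properties. If $H$ is standard, then $\mathbb N_H\cong\mathbb N$.

**Proof:** The basic axioms follow from the facts of Section 2.1 and the usual explicit bijections. If $z$ is the class of $A$, identify $[0,z]$ with $\wp(A)$ modulo internal bijections. On this internal set, the order and the graphs of the operations are STT-definable. Induction on $A$ shows that each of its nonempty internal subsets has a least element.

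The operations are monotone. So a bounded formula with fixed parameters and arguments in $[0,z]$ refers only to numbers in some segment $[0,z']$ with $z'\ge z$. The inclusion of $[0,z]$ in $[0,z']$ is internal, and hence the formula defines an internal relation. Bounded induction follows. In a standard model, $H$-finite means finite. □

**Lemma 9 (Reflection).** Let $\varphi$ be a sentence in the language of $T_m$. If $\mathbb N_H\models\mathrm{Pr}_m(\ulcorner\varphi\urcorner)$, then $H\models\varphi$.

**Proof:** Let $z\in\mathbb N_H$ code a proof of $\varphi$, and put $J=[0,z]$. With the usual coding, all formulas, subformulas, variables, types and arities in the proof belong to $J$. They may be nonstandard, but by Lemma 8 the syntactic relations between them are internal.

We first interpret the types. By recursion on the standard number $j\le m$, we define an internal set $M_j$ and an internal family of subsets $K_\alpha\subseteq M_j$, indexed by the types $\alpha\in J$ of order at most $j$. Put
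$$M_0=D_\iota\sqcup D_\mu,\qquad M_{j+1}=M_j\sqcup\wp(\wp(J\times M_j)).$$
Let $K_\iota=D_\iota$ and $K_\mu=D_\mu$. Suppose that $\alpha$ has order $j+1$ and argument types $\alpha_1,\dots,\alpha_n$. An *$\alpha$-tuple* is an internal map $t$ on $[1,n]$ with $t(i)\in K_{\alpha_i}$ for all $i$. Let $K_\alpha$ be the set of all internal sets of $\alpha$-tuples.

For standard $n$, such maps correspond to ordinary $n$-tuples. Induction on standard types therefore gives internal bijections $K_\alpha\cong D_\alpha$ that respect application.

An *assignment* is an internal map sending each variable in $J$ of type $\alpha$ into $K_\alpha$. The assignments form an internal set. This set is nonempty: use a fixed individual, a fixed world, and empty relations.

By induction on $c\in J$, there is a unique internal relation between formulas with code at most $c$ and assignments that obeys Tarski's clauses. Here $g$ satisfies $ZY_1\dots Y_n$ if the tuple $i\mapsto g(Y_i)$ belongs to $g(Z)$. Equality is identity, and signature symbols are interpreted as in $H$. Let Sat be this relation for $c=z$.

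Since Sat is internal, the coincidence and substitution lemmas follow by induction along $J$. So does the fact that a block of quantifiers acts as quantification over tuples. Hence every assignment satisfies the logical axioms and extensionality, and the rules preserve this property. For a comprehension instance with formula $\psi$, the tuples satisfying $\psi$ under given parameters form a set definable from Sat. This set is internal, so it is a witness in the appropriate $K_\alpha$.

Induction on the lines of the proof shows that every assignment satisfies $\varphi$. Finally, induction on the standard formula $\varphi$, using the bijections above, shows that Sat agrees with truth in $H$. □

**Definition 6 (Coding).** A *coding* for $\Lambda$ is a computable map $\sigma\mapsto\sigma^\circ$ from Diophantine sentences to modal formulas over a fixed finite signature, such that:

- (C1) If $H$ is a Henkin model and $\sigma^\circ$ holds at some world of $Q^H$ under some assignment, then $\mathbb N_H\models\sigma$.
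- (C2) If $\mathbb N\models\sigma$, then the hypothesis of (C1) holds for some Henkin model $H$ of $\lfloor\Lambda\rfloor$.

**Lemma 10.** Let $\Lambda$ be a set of pure formulas and let $r\in S$. If $\mathrm{HL}(\Lambda)$ contains no $\mathrm{alt}_{r,n}$, then $\Lambda$ has a coding. For $\Lambda=\emptyset$ there is a coding by pure formulas whose only modality is $\Box_r$.

**Proof:** With ternary symbols add and mul, let Ar be the conjunction of the universal closures of
$$\begin{aligned}
\mathrm{add}(X,Y,Z)\to{}&(\mathrm{zero}(Y)\wedge Z\approx X)\\
&\vee\exists Y'Z'\,(\mathrm{succ}(Y',Y)\wedge\mathrm{succ}(Z',Z)\wedge\mathrm{add}(X,Y',Z')),\\
\mathrm{mul}(X,Y,Z)\to{}&(\mathrm{zero}(Y)\wedge\mathrm{zero}(Z))\\
&\vee\exists Y'Z'\,(\mathrm{succ}(Y',Y)\wedge\mathrm{mul}(X,Y',Z')\wedge\mathrm{add}(Z',X,Z)).
\end{aligned}$$
For $\sigma=\exists\bar y\ p=q$, take a variable $X_t$ for each subterm $t$. Let $\sigma^\flat$ be the existential closure of the conjunction of $X_p\approx X_q$ with the conditions
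$$\mathrm{zero}(X_0),\quad\mathrm{succ}(X_t,X_{t+1}),\quad\mathrm{add}(X_t,X_u,X_{t+u}),\quad\mathrm{mul}(X_t,X_u,X_{t\times u})$$
for the subterms of these forms. Put $\sigma^\circ=\mathrm{Num}_r\wedge\mathrm{Ar}\wedge\sigma^\flat$.

For (C1), the preorder is inductive by Lemma 5. Let $|x|\in\mathbb N_H$ be the number of levels strictly below $x$. Zeros have value $0$, and succ increases the value by one. Induction on the level of $y$ shows that $\mathrm{add}(x,y,z)$ implies $|x|+|y|=|z|$. A second induction shows that $\mathrm{mul}(x,y,z)$ implies $|x|\times|y|=|z|$. Both statements are expressible in STT by means of internal bijections. The witnesses for $\sigma^\flat$ thus yield a solution in $\mathbb N_H$.

For (C2), let $n$ bound the values of all subterms in a solution. Since $\mathrm{alt}_{r,n}\notin\mathrm{HL}(\Lambda)$, some Henkin model of $\lfloor\Lambda\rfloor$ has a world $w$ with distinct $r$-successors $v_0,\dots,v_n$. Replace each domain $D_\alpha$ by $D_{\alpha[\mu/\iota]}$, so that the individuals are the worlds. With any interpretation of the predicate symbols in these domains, this is again a Henkin model of $\lfloor\Lambda\rfloor$, because $\Lambda$ is pure.

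Put $c(v_i)=i$, and $c(x)=0$ for all other $x$. Interpret $\preceq$, add and mul by pulling back along $c$ the order and the graphs of the operations on $\{0,\dots,n\}$. Make $e(x)$ true exactly at $v_{c(x)}$. These relations are definable from $v_0,\dots,v_n$, so they are internal. Then $\sigma^\circ$ holds at $w$.

For the pure coding we use a known way of expressing monadic second-order properties by propositional quantifiers; compare [5, 8]. Start from the monadic second-order sentence
$$\mathrm{Ord}\wedge\forall Z\,\mathrm{Ind}(X\in Z)\wedge\mathrm{Ar}\wedge\sigma^\flat.$$
Translate it into the language of coloured directed graphs as follows. Relativize it to a colour $C_0$. For each $k\in\{\preceq,\mathrm{add},\mathrm{mul}\}$, take a colour $C_k$ and replace $k(x_1,\dots,x_n)$ by
$$\exists t\,\Big(C_k(t)\wedge\bigwedge_{i=1}^n\exists u\,(C_i(u)\wedge tRu\wedge uRx_i)\Big),$$
where $C_1,C_2,C_3$ are further colours. Every finite structure is represented in this way, using fresh vertices $t$ and $u$ for each tuple.

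We evaluate the resulting sentence in the graph of $r$-successors of the current world. Colours and set variables become propositional variables. An element variable $x$ becomes a propositional variable $P_x$, relativized to
$$\Diamond_rP_x\wedge\forall P\,\big(\Box_r(P_x\to P)\vee\Box_r(P_x\to\neg P)\big).$$
Since $Q^H$ contains all singletons, this says that $P_x$ contains exactly one successor. Membership $x\in Z$ is then expressed by $\Diamond_r(P_x\wedge P_Z)$. The edge $xRy$ is expressed by
$$\forall P\,\big(\Box_r(P_y\to P)\to\Diamond_r(P_x\wedge\Diamond_rP)\big).$$
If the resulting pure formula holds, we have an internal inductive preorder satisfying Ar and $\sigma^\flat$, and (C1) follows as before. For (C2), represent $\{0,\dots,n\}$ by a finite graph, add a root that sees all its vertices, and take a standard model over this frame. □

**Lemma 11.** Suppose that $\Lambda$ has a coding. Let $\tau$ be a sentence in the language of $T_m$ with $\lfloor\Lambda\rfloor\models^{\rm STT}\tau$. Then there is a $\sigma$ such that $\neg\sigma^\circ\in\mathrm{HL}(\Lambda)$, but $\lfloor\neg\sigma^\circ\rfloor$ is false in some $m$-model of $\tau$.

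**Proof:** Put $\varphi_\sigma=(\tau\to\lfloor\neg\sigma^\circ\rfloor)$. Let $f$ be a total computable function that sends the code of each Diophantine formula $\chi(x)$ to the code of $\varphi_{\chi(\ulcorner\chi\urcorner)}$. Represent $f$ in EA by a $\Sigma_1$ formula. By [11], $\mathrm{Pr}_m(f(x))$ is equivalent in EA to a Diophantine formula $\chi_0(x)$. For $\sigma=\chi_0(\ulcorner\chi_0\urcorner)$ we get
$$\mathrm{EA}\vdash\sigma\leftrightarrow\mathrm{Pr}_m(\ulcorner\varphi_\sigma\urcorner).\tag{2}$$

Suppose that $T_m\vdash\varphi_\sigma$. Then $\mathbb N\models\sigma$ by (2). By (C2), some Henkin model of $\lfloor\Lambda\rfloor$, and hence of $\tau$, refutes $\lfloor\neg\sigma^\circ\rfloor$. This is impossible, since that model satisfies $T_m$. So $T_m\nvdash\varphi_\sigma$, and first-order completeness gives the required $m$-model.

Now suppose that a Henkin model $H$ of $\lfloor\Lambda\rfloor$ refutes $\lfloor\neg\sigma^\circ\rfloor$. Then $\mathbb N_H\models\sigma$ by (C1). Lemma 8 and (2) give $\mathbb N_H\models\mathrm{Pr}_m(\ulcorner\varphi_\sigma\urcorner)$. By Lemma 9, $H\models\varphi_\sigma$. Since $H\models\tau$, this is a contradiction. Hence $\neg\sigma^\circ\in\mathrm{HL}(\Lambda)$. □

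**Theorem 3 (Finite axiomatizability).** Let $S$ be finite, and let $\Lambda$ be a finite set of pure formulas. The following are equivalent:

1. For every $r\in S$, the logic $\mathrm{HL}(\Lambda)$ contains some $\mathrm{alt}_{r,n}$.
2. $\mathrm{HL}(\Lambda)=\{s:\mathrm{Inst}(B)\models^{\rm QK\pi}s\}$ for some finite $B$.
3. $\mathrm{HL}(\Lambda)=\{s:\lfloor\Lambda\rfloor\models^{\rm std}\lfloor s\rfloor\}$.

If these conditions fail, then for every $m\ge1$ some member of $\mathrm{HL}(\Lambda)$ fails in an $m$-model of $\lfloor\Lambda\rfloor$.

**Proof:** Assume 1, and let $B$ consist of $\Lambda$ and one such bound for each $r$. Then $\lfloor B\rfloor$ and $\lfloor\Lambda\rfloor$ have the same Henkin models, and $\mathrm{Inst}(B)=B$. Theorem 2 gives 2. By Lemma 4, every formula outside $\mathrm{HL}(B)$ fails in a full model of $B$, which gives 3.

Now assume that 1 fails, so that $\Lambda$ has a coding by Lemma 10. Let $B\subseteq\mathrm{HL}(\Lambda)$ be finite, with predicate symbols $\bar k$. Treating these symbols as variables, put
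$$\tau=\bigwedge\lfloor\Lambda\rfloor\wedge\forall\bar k\,\bigwedge\lfloor B\rfloor.$$
The symbols $\bar k$ do not occur in $\Lambda$, so $\lfloor\Lambda\rfloor\models^{\rm STT}\tau$.

Every $m$-model of $\tau$ validates $\mathrm{Inst}(B)$, since comprehension supplies the relations defined by the substituted formulas. By Lemma 11, for each $m\ge1$ one of these models refutes a member of $\mathrm{HL}(\Lambda)$. This refutes 2 and proves the final assertion.

Suppose, finally, that 3 holds while 1 fails. If $\sigma$ is false in $\mathbb N$, then $\lfloor\neg\sigma^\circ\rfloor$ holds in all standard models, by (C1) and Lemma 8. Hence $\neg\sigma^\circ\in\mathrm{HL}(\Lambda)$. If $\sigma$ is true, then $\neg\sigma^\circ\notin\mathrm{HL}(\Lambda)$ by (C2). Since $\mathrm{HL}(\Lambda)$ is recursively enumerable, so is the set of false Diophantine sentences. This contradicts the unsolvability of Hilbert's tenth problem. □

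For the base logic K, the obstruction already occurs without individuals.

**Corollary 3.** For every $m\ge1$ and every finite $B\subseteq\mathrm{HL}(\emptyset)$, some pure formula with one modality belongs to $\mathrm{HL}(\emptyset)$ and fails in an $m$-model validating $\mathrm{Inst}(B)$.

**Proof:** Apply Lemma 11 to the pure coding of Lemma 10, with $\tau=\forall\bar k\,\bigwedge\lfloor B\rfloor$. □

## 7 Conclusion

With a guarded propositional quantifier, simple type theory captures consequence in QKπ⁻, QKπ and QKπ⁺, under both Henkin and standard semantics. For a finite signature, one new constant and a change to one definition of [4] suffice.

Without the guard, and over pure axioms, faithfulness for QKπ or QKπ⁺ is equivalent to a bound on the number of alternatives. For finitely many pure axioms and modalities, a Henkin logic without such bounds cannot be recovered from finitely many substitution schemes or from comprehension of bounded order.

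All results concern constant domains. Theorem 3 covers schemes whose schematic letters take individual arguments. Schemes whose letters take propositional arguments, and the classification of Theorem 2 for pure conclusions only, are left open. We have not tested the guarded embedding with automated provers.
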